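# How Local Is Nonlinear Shrinkage of Large-Dimensional Covariance Matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf explain nonlinear shrinkage as a local attraction between sample eigenvalues. This paper determines how local an optimal estimator can be. Let each shrunk eigenvalue be an arbitrary function of its rank, the sample eigenvalues within $k$ ranks of it, and the first $m$ moments of the sample spectrum. We assume normal data, $p/n\to c_0\in(0,1)$, and a regular spectrum with a single bulk. The minimax excess loss over the finite-sample oracle then lies between $e^{-CD}$ and $Ce^{-D/C}$, where
$$D=m+\frac{\log p}{\log(p/k)}$$
and $C$ is a constant. This holds for the minimum variance and Frobenius losses, uniformly over $k\le p/C$ and $m\le(\log p)/C$. With finitely many moments, asymptotic optimality is therefore possible if and only if $k=p^{1-o(1)}$.

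KEY WORDS: Hilbert transform, large-dimensional asymptotics, minimax lower bound, nonlinear shrinkage.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Linear shrinkage (Ledoit and Wolf, 2004) corrects the sample eigenvalues using a few global summaries of the data. Nonlinear shrinkage does better, and Ledoit and Wolf (2018, Sections 1 and 3.5) explain the gain by locality: the Hilbert transform pulls each eigenvalue towards its neighbors. Their analytical formula nevertheless sums over all $p$ eigenvalues, because the Cauchy kernel decays slowly. It is natural to ask whether a better formula could use only the neighbors, perhaps with a few moments to account for the rest.

Two strands of work bear on this question. The first gives rates for the oracle formula of Ledoit and Péché (2011) and for estimators that use the whole spectrum (Latimer and Robinson, 2023; Lin and Pan, 2024; Robinson and Latimer, 2025; see also Ding et al., 2024). The second studies higher-order and Krylov approximations to optimal shrinkage (Bodnar et al., 2026; Lu et al., 2026). To our knowledge, neither gives a lower bound on how much of the spectrum an estimator must use.

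Our goal is to prove such a bound, together with an upper bound that matches it up to the constant in the exponent. We do so for normal data, $p/n\to c_0\in(0,1)$, and regular single-bulk spectra.

The contribution has three parts. Conceptually, we find an exchange rate between local and global information: up to a constant factor, $k$ neighbors are worth $\log p/\log(p/k)$ moments. So $p^{0.99}$ neighbors do not suffice for optimality, whereas $p/\log p$ neighbors do.

Technically, we must show that up to a constant fraction of the eigenvalues, observed exactly, can fail to distinguish two models. We construct priors under which the sample eigenvalues form an exact log-gas, extending the conjugate calculation behind linear shrinkage (Haff, 1980). We then adapt the transport method of Shcherbina (2014) and Bekerman et al. (2015) to move unobserved eigenvalues while the observed ones stay fixed.

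Operationally, the Hilbert transform in the analytical formula cannot be truncated at any distance $n^{-\beta}$, $\beta>0$, without losing optimality. No correction based on finitely many moments repairs the loss.

Section 2 defines the estimators and Section 3 the asymptotic framework. Section 4 states the results, and Section 5 concludes. The appendix contains the proofs.

## 2 Finite Samples

### 2.1 Local Estimators

Let $Y$ be an $n\times p$ data matrix with population covariance matrix $\Sigma$. The matrix $S:=Y'Y/n$ has eigenvalues $\lambda_1\le\dots\le\lambda_p$, eigenvectors $u_i$, and spectral moments $\widehat\mu_j:=p^{-1}\sum_i\lambda_i^j$.

**Definition 1.** An estimator $\widehat\Sigma=\sum_i\delta_iu_iu_i'$ is *$(k,m)$-local* if each $\delta_i$ is a positive Borel function of $(\lambda_j)_{|j-i|\le k}$ and $\widehat\mu_1,\dots,\widehat\mu_m$. The function may depend on $i$, $p$ and $n$.

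No continuity or computational restriction is imposed. For $1\le k<p$ we write
$$D:=m+\frac{\log p}{\log(p/k)}\ge1 .$$

### 2.2 Loss Functions

The finite-sample optimal estimator has eigenvalues $d_i^*:=u_i'\Sigma u_i$. We call the excess loss over this estimator the *regret*. For the Frobenius loss and the minimum variance loss of Ledoit and Wolf (2018, Section 2.2), the regrets are
$$\mathcal E^{\rm FR}=\frac1p\sum_i(\delta_i-d_i^*)^2,\qquad \mathcal E^{\rm MV}=\frac1p\sum_i d_i^*(y_i-y_i^*)^2. \tag{2.1}$$
Here $y_i:=p\,\delta_i^{-1}/\sum_j\delta_j^{-1}$, and $y_i^*$ is formed likewise from the $d_j^*$. The second identity holds because that loss equals $p^{-1}\sum_i d_i^*y_i^2$ up to a term free of $\delta$, while $d_i^*y_i^*$ does not depend on $i$. The symbol $\mathcal E$ stands for either regret.

## 3 Large-Dimensional Asymptotics

### 3.1 Assumptions

The following assumption is in force throughout.

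**Assumption 3.1.** The rows of $Y$ are i.i.d. $N(0,\Sigma)$, and $c:=p/n\to c_0\in(0,1)$.

### 3.2 Random Matrix Theory

For a density $f$ with compact support in $(0,\infty)$, put
$$w(z):=\int\frac{f(t)\,dt}{z-t},\qquad B(z):=1-c+czw(z),\qquad \mathcal H_f(x):=\frac1\pi PV\!\!\int\frac{f(t)\,dt}{t-x}.$$
Values of $w$ and $B$ on the real line are limits from above. The oracle shrinkage function is
$$d_f(x):=\frac{x}{|B(x)|^2}=\frac{x}{[\pi cxf(x)]^2+[1-c-\pi cx\mathcal H_f(x)]^2}. \tag{3.1}$$

Let $f_\Sigma$ be the Marčenko–Pastur density determined by $c$ and the eigenvalues $\tau_1,\dots,\tau_p$ of $\Sigma$, and write $d_\Sigma:=d_{f_\Sigma}$. By Silverstein and Choi (1995), $w$ is then continuous up to the positive half-line, and $B$ has no zeros off the support. Where $f_\Sigma(x)>0$, the number $\omega=\omega(x):=x/B(x)$ is nonreal and solves
$$x=\omega+\frac1n\sum_j\frac{\tau_j\omega}{\omega-\tau_j}. \tag{3.2}$$
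Taking imaginary parts and substituting back gives
$$\frac1n\sum_j\frac{\tau_j^2}{|\omega-\tau_j|^2}=1,\qquad d_\Sigma(x)=\frac{\sum_j\tau_j^2|\omega-\tau_j|^{-2}}{\sum_j\tau_j|\omega-\tau_j|^{-2}}. \tag{3.3}$$

### 3.3 Regular Spectra

**Definition 2.** A density is *$\gamma$-regular* if it equals $\sqrt{(b-x)(x-a)}\,h(x)$ on an interval $[a,b]\subset[\gamma,1/\gamma]$ and vanishes elsewhere, where $h$ is analytic with $\gamma\le|h|\le1/\gamma$ on the complex $\gamma$-neighborhood of $[a,b]$.

The class $\mathcal C_n(\gamma)$ consists of all $\Sigma$ such that $f_\Sigma$ is $\gamma$-regular and, for all $j$, $\tau_j\in[\gamma,1/\gamma]$ and $|1-\tau_j/\omega(x)|\ge\gamma$ at $x\in\{a,b\}$.

On this class, (3.3) gives $d_\Sigma\in[\gamma,1/\gamma]$ on $[a,b]$. Hence $|B|\ge\gamma$ there, and everywhere by the maximum principle for $1/B$.

**Proposition 3.1.** *There are $\gamma_0,\varepsilon_0>0$ such that, for large $n$, $\|\Sigma-I\|\le\varepsilon_0$ implies $\Sigma\in\mathcal C_n(\gamma_0)$. Moreover, $f_\Sigma$ tends uniformly to the standard Marčenko–Pastur density with ratio $c_0$ as $\|\Sigma-I\|\to0$ and $n\to\infty$.*

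Let $\xi_i$ be the $(i-\frac12)/p$ quantile of $f_\Sigma$. Definition 2 implies Assumptions 3–6 of Lin and Pan (2024). We use a weak form of their Corollary 2.3, together with the eigenvalue rigidity of Knowles and Yin (2017).

**Theorem 3.1 (Knowles and Yin; Lin and Pan).** *Fix $\gamma$. For large $n$ and all $\Sigma\in\mathcal C_n(\gamma)$, with probability at least $1-1/n$,*
$$\max_i|\lambda_i-\xi_i|\le n^{-1/2},\qquad \max_i|d_i^*-d_\Sigma(\xi_i)|\le n^{-1/7}. \tag{3.4}$$

## 4 Asymptotic Theory

### 4.1 The Price of Locality

**Theorem 4.1 (Upper bound).** *For every $\gamma\in(0,1)$ there is $C=C(c_0,\gamma)$ with the following property. For large $n$, all $1\le k\le p/C$ and all $0\le m\le(\log p)/C$, some $(k,m)$-local estimator satisfies*
$$\sup_{\Sigma\in\mathcal C_n(\gamma)}\mathbb E[\mathcal E]\le Ce^{-D/C}.$$

The main result is the converse. It needs only matrices close to the identity.

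**Theorem 4.2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there is $C=C(c_0,\varepsilon)$ with the following property. For large $n$, all $1\le k\le p/C$ and all $0\le m\le(\log p)/C$, every $(k,m)$-local estimator satisfies*
$$\sup_{\|\Sigma-I\|\le\varepsilon}\mathbb E[\mathcal E]\ge e^{-CD}.$$

Let $\mathrm{Reg}_n(k,m)$ be the minimax expected regret of $(k,m)$-local estimators over $\mathcal C_n(\gamma)$. It is nonincreasing in $k$ and $m$, so the two theorems and Proposition 3.1 give the following.

**Corollary 4.1.** *Fix $\gamma\le\gamma_0$. In the ranges above, $e^{-CD}\le\mathrm{Reg}_n(k,m)\le Ce^{-D/C}$. For fixed $m$ and any sequence $1\le k_n\le p$,*
$$\mathrm{Reg}_n(k_n,m)\to0\quad\Longleftrightarrow\quad\frac{\log k_n}{\log p}\to1 .$$

The intuition is that a window of width $k/p$ reveals about $\log p/\log(p/k)$ Taylor coefficients of the spectral density. If this number diverges, analytic continuation recovers the density and its Hilbert transform. If it stays bounded, the Hilbert transform remains undetermined.

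**Remark 4.1.** Suppose $\delta_i$ depends only on $i$, finitely many moments, and the eigenvalues within distance $n^{-\beta}$ of $\lambda_i$. On the event (3.4), this estimator coincides with a local one having $k\le p^\alpha$ for some $\alpha<1$. The proof of Theorem 4.2 uses the regret only on that event, so the worst-case regret stays bounded away from zero. ■

### 4.2 Least Favorable Spectra

Fix a large $s\ge1$ and then a small $\eta>0$. Define $a<b$ by $ab=(1-c)^2$ and $a+b=2(1+c+\eta)$. For an integer $L\ge2$ and $l=1,\dots,L$, put
$$s_l:=s(1+l/L),\qquad r_l:=\sqrt{(a+s_l)(b+s_l)},\qquad M_l:=\tfrac{a+b}2+s_l-r_l .$$
The $M_l$ are bounded below by a positive constant depending on $s$ and $c_0$.

For $q$ in the probability simplex $\mathcal Q\subset\mathbb R^L$, let $\beta_l:=\eta q_l/M_l$ and $\kappa:=1-\sum_l\beta_l$. With $R(x):=\sqrt{(b-x)(x-a)}$, define
$$f_q:=Rh_q\ \text{ on }[a,b],\qquad h_q(x):=\frac1{2\pi c}\Big(\frac1x-\sum_l\frac{\beta_l}{x+s_l}\Big), \tag{4.1}$$
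$$V_q(x):=\frac1{2c}\Big(\kappa x+\sum_l\beta_lr_l\log(1+x/s_l)-(1-c)\log x\Big).$$
The densities $f_q$ share one support and are affine in $q$.

Let $\nu_l$ be the nonnegative integers with $\sum_{j\le l}\nu_j=\lfloor n\sum_{j\le l}\beta_jr_j\rfloor$. Let $W_l$ be independent, possibly singular, $p\times p$ Wishart matrices with $\nu_l$ degrees of freedom and identity scale. Take the law of
$$\Theta:=\kappa I+\sum_l\frac{W_l}{ns_l},$$
reweight it by the bounded function $(\det\Theta)^{-n/2}$, and normalize. Use this as the prior for $\Sigma^{-1}$, and write $\mathbb P_q$ for the joint law of $(\Sigma,S)$.

**Proposition 4.1.** *Given $\varepsilon>0$, choose $s$ large enough and then $\eta$ small enough. The following hold for large $n$, uniformly in $L$ and $q$.*

*(a) $f_q$ is a probability density. With $\sigma(z):=\sqrt{(z-a)(z-b)}\sim z$, its transform is $w_q=V_q'-\pi h_q\sigma$.*

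*(b) $\mathbb P_q(\|\Sigma-I\|>\varepsilon)\le e^{-n/2}$.*

*(c) Under $\mathbb P_q$, the ordered sample eigenvalues have density proportional to*
$$\prod_{i<j}(\lambda_j-\lambda_i)\prod_i e^{-pV_q(\lambda_i)+U_q(\lambda_i)}. \tag{4.2}$$
*Here $U_q$ is analytic on $\{\operatorname{Re}z>0\}$, and $U_q(z)=-\frac12\log z+O(|z|/s)$ there.*

## 5 Conclusion

For regular single-bulk spectra, a vanishing fraction of the sample eigenvalues determines the optimal shrinkage. That fraction cannot vanish at a polynomial rate, even when finitely many moments are supplied. The long tail of the Hilbert transform in the analytical formula therefore carries information that cannot be recovered from the kernel window.

The lower bound applies to every larger class of spectra. We do not claim the upper bound for spectra with several bulks, and we have not identified the constant in the exponent.

## A Proofs

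Constants $C$ may change from line to line. They never depend on $n$, $k$, $m$, $L$ or $q$, and $n$ is always taken large enough.

Let $[a_0,b_0]:=[(1-\sqrt{c_0})^2,(1+\sqrt{c_0})^2]$, let $\rho:=a_0/10$, and let $\Omega_j$ be the complex $j\rho$-neighborhood of $[a_0,b_0]$.

For a polynomial $P$, let $\|P\|$ be the sum of its absolute coefficients. For a fixed interval $E$,
$$\exp\Big(\frac1{|E|}\int_E\log|P|\Big)\ge C^{-\deg P}\|P\|. \tag{A.1}$$
To see this, factor $P$ and note that the average of $\log|t-\zeta|$ over $t\in E$ is at least $\log(1+|\zeta|)-C$ for every $\zeta\in\mathbb C$.

### A.1 Proof of Proposition 3.1

For $\Sigma=I$, (3.2) reads $\omega^2-(1-c+x)\omega+x=0$. Its roots satisfy $\omega_+\omega_-=x$ and $(\omega_+-1)(\omega_--1)=c$. For a large constant $K$ and all $x\in\Omega_8$, they therefore lie well inside
$$\mathcal A:=\{1/K<|\omega|<K,\ |\omega-1|>1/K\}.$$

By Rouché's theorem, (3.2) still has exactly two roots in $\mathcal A$ when $\|\Sigma-I\|$ is small. The symmetric function $(1/\omega_+-1/\omega_-)^2$ is analytic in $x$ and uniformly close to $(x-a_0)(x-b_0)/x^2$. On $\Omega_7$ it thus equals $(x-a)(x-b)(2\pi ch(x))^2$, with real $a,b$ close to $a_0,b_0$ and analytic $h$ close to $1/(2\pi c_0x)$.

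The support of $f_\Sigma$ lies in $[(1-\sqrt c)^2\min\tau_j,(1+\sqrt c)^2\max\tau_j]\subset\Omega_1$. If $f_\Sigma(x)>0$, then (3.3) forces $|\omega(x)-1|=\sqrt c+O(\|\Sigma-I\|)$, so the two roots are $\omega(x)$ and its conjugate. Since $|\operatorname{Im}(1/\omega)|=\pi cf_\Sigma$, we get $x\in(a,b)$ and $f_\Sigma(x)=\sqrt{(b-x)(x-a)}\,h(x)$.

By continuity and connectedness, $\{f_\Sigma>0\}$ is all of $(a,b)$. The estimate of $|\omega-1|$ extends to the edges and gives the last condition of Definition 2. ■

### A.2 Proof of Theorem 4.1

**Lemma A.1.** *Let $f$ be $\gamma$-regular with $|B|\ge\gamma$ and moments $\mu_j$. Then $d_f$ extends from $[a,b]$ to an analytic function bounded by $C$ on a $1/C$-neighborhood.*

*Moreover, for each $l\ge1$ there is a Borel rule, not depending on $f$, that maps $\widehat\mu_1,\dots,\widehat\mu_{2l}$ to a polynomial $\widehat P$ of degree at most $l$ with $\|\widehat P\|\le C^l$. If $|\widehat\mu_j-\mu_j|\le K^jn^{-1/2}$ for $j\le2l$, then*
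$$\int(\widehat P-d_f)^2f\le Ce^{-l/C}+C^ln^{-1/2},\qquad C=C(\gamma,K).$$

**Proof.** On $[a,b]$,
$$\pi\mathcal H_f(x)=\int_a^b\sqrt{(b-t)(t-a)}\,\frac{h(t)-h(x)}{t-x}\,dt+\pi h(x)\Big(\frac{a+b}2-x\Big).$$
So the denominator in (3.1) has a bounded analytic extension, and it is at least $\gamma^2$ on $[a,b]$. This proves the first claim. Since $b-a\ge1/C$, Bernstein's approximation theorem gives a polynomial of degree at most $l$ and norm at most $C^l$ within $Ce^{-l/C}$ of $d_f$ on $[a,b]$.

The function $1/B-1$ is analytic off $[a,b]$ and vanishes at infinity. Its imaginary part on $[a,b]$ is $\pi c\,d_ff$. Hence $1/B(z)=1+c\int d_f(t)f(t)(t-z)^{-1}dt$, an identity of Ledoit and Péché (2011). With $\mu_j^*:=\int t^jd_ff$, expansion at infinity gives
$$1-c\sum_{j\ge0}\mu_j^*z^{-j-1}=\Big(1+c\sum_{j\ge1}\mu_jz^{-j}\Big)^{-1}.$$
Thus $\mu_j^*$ is a function of $\mu_1,\dots,\mu_{j+1}$. By Cauchy's estimate on a large circle, substituting the $\widehat\mu_j$ changes it by at most $C^{j+1}n^{-1/2}$.

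The criterion $\int P^2f-2\int Pd_ff$ can therefore be estimated within $C^ln^{-1/2}$, uniformly over polynomials with the above degree and norm bounds. Let $\widehat P$ minimize the estimate. ■

All estimates below lie in $[\gamma,1/\gamma]$. Hence $\mathcal E^{\rm MV}\le C\mathcal E^{\rm FR}\le C$, and it suffices to bound $\mathcal E^{\rm FR}$ on the event (3.4). We give one estimator for each summand of $D$ and use the one for the larger summand. If $D\le8$, the constant estimator suffices.

*Using moments.* Take $l=\lfloor m/2\rfloor$ and let $\delta_i$ be $\widehat P(\lambda_i)$ clipped to $[\gamma,1/\gamma]$. By (3.4), Lemma A.1 applies to $f_\Sigma$. Replacing $\lambda_i$ by $\xi_i$, and the sum over $i$ by an integral, costs $C^ln^{-1/2}$. So
$$\mathcal E^{\rm FR}\le Ce^{-l/C}+C^ln^{-1/2}+Cn^{-2/7}\le Ce^{-m/C}.$$

*Using neighbors.* We may assume $k\ge p^{3/4}$. The estimator is a local version of the quantile fit of Ledoit and Wolf (2015). Fix a sequence in $\mathcal C_n(\gamma)$ whose quantile vectors are dense among those of the class. For each $i$, take its first member whose quantiles satisfy $|\tilde\xi_j-\lambda_j|\le2n^{-1/2}$ for $|j-i|\le k$, and mark that member's objects with a tilde. Put $\delta_i:=d_{\tilde f}(\tilde\xi_i)$, or $\delta_i:=1$ if there is none. On (3.4) there is one.

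Write $f=f_\Sigma$. Both densities are bounded, so their c.d.f.s satisfy $|F-\tilde F|\le Cn^{-1/2}$ on an interval $I$ of length $k/(Cp)$ inside $I^*:=[a,b]\cap[\tilde a,\tilde b]$. Both densities are also uniformly $\frac12$-Hölder. Difference quotients with step $n^{-1/3}$ then give $|f-\tilde f|\le Cn^{-1/6}$ on $I$.

The function $f^2-\tilde f^2$ extends from $I^*$ to a bounded analytic function on its $\gamma$-neighborhood. In this domain, the Green potential of the arcsine law on $I$ is at most $C\log(p/k)$ on $I$ and at least $1/C$ on $I^*$. So the harmonic measure of $I$ is at least $1/(C\log(p/k))$ on $I^*$. The maximum principle for $\log|f^2-\tilde f^2|$ yields
$$|f^2-\tilde f^2|\le\epsilon:=C\exp\Big(-\frac{\log p}{C\log(p/k)}\Big)\quad\text{on }I^*.$$

For $x\in I$ we have $1-o(1)\le\tilde F(x)+1-F(x)\le C(b-\tilde a)$. If $a<\tilde a$, the bound $f(\tilde a)^2\le\epsilon$ therefore gives $\tilde a-a\le C\epsilon$. The other cases at the edges are symmetric. Hence $|f-\tilde f|\le C\epsilon^{1/2}$ on $\mathbb R$.

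Splitting the principal value integral at distance $\epsilon$ gives $|\mathcal H_f-\mathcal H_{\tilde f}|\le C\epsilon^{1/3}$. The Hilbert transforms are uniformly $\frac12$-Hölder as well. By (3.1) and (3.4), $|\delta_i-d_i^*|\le C(\epsilon^{1/3}+n^{-1/7})$ for every $i$. ■

### A.3 Proof of Proposition 4.1

(a) For $t\ge0$, comparison of jumps, poles and behavior at infinity shows that
$$\int_a^b\frac{R(x)\,dx}{\pi(x+t)(z-x)}=1-\frac{\sqrt{(a+t)(b+t)}+\sigma(z)}{z+t}.$$
In particular, $R(x)/(\pi(x+t))$ has mass $2c+\eta$ for $t=0$ and mass $M_l$ for $t=s_l$. Summing gives $\int f_q=1$ and the formula for $w_q$.

Since $\sum_l\beta_l=O_s(\eta)$, we can choose $\eta$ so that $[a,b]\subset\Omega_1$ and $h_q$ is as close as desired to $1/(2\pi cz)$ on $\Omega_8$. We also ensure that $\kappa$ is close to one and $\sum_l\nu_l\le n$.

(c) The density of $S$ given $\Theta$ is proportional to
$$(\det\Theta)^{n/2}(\det S)^{(n-p-1)/2}e^{-n\operatorname{Tr}(\Theta S)/2}.$$
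The first factor cancels the reweighting. By the Wishart Laplace transform, the marginal density of $S$ is proportional to
$$(\det S)^{(n-p-1)/2}e^{-n\kappa\operatorname{Tr}S/2}\prod_l\det(I+S/s_l)^{-\nu_l/2}.$$
This gives (4.2) with
$$U_q(z)=-\tfrac12\log z-\tfrac12\sum_l(\nu_l-n\beta_lr_l)\log(1+z/s_l).$$
The partial sums of $\nu_l-n\beta_lr_l$ lie in $(-1,0]$, so summation by parts gives the stated bound.

(b) The same cancellation shows that, given $S$, $\Theta=\kappa I+Z'Z/n$. Here $Z$ has at most $n$ independent centered normal rows, with covariance matrices $(S+s_lI)^{-1}\le I/s$.

Add independent normal rows to raise each covariance to $I/s$. Jensen's inequality and the standard bound for a normal matrix give $\mathbb E[\|Z\|\mid S]\le2\sqrt{n/s}$. By Gaussian concentration, $\|Z\|\le3\sqrt{n/s}$ except with probability $e^{-n/2}$. On that event $\kappa I\le\Theta\le(\kappa+9/s)I$. ■

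### A.4 Lemmas for the Lower Bound

Fix disjoint closed intervals $E_0<E_2<E_1$ inside $(a_0,b_0)$. We may assume that $\varepsilon$ is small in terms of $c_0$. By Proposition 3.1, $f_\Sigma\ge1/C$ on a fixed neighborhood of these intervals whenever $\|\Sigma-I\|\le\varepsilon$. The same holds for $f_q$.

For $f_q$, Proposition 4.1(a) gives
$$\operatorname{Re}B(x)=1-c+cxV_q'(x)\ge(1-c)/2\quad\text{on }[a,b]. \tag{A.2}$$
The bound extends to all $z$ by the minimum principle, so Lemma A.1 applies to $f_q$. Write $d_q:=d_{f_q}$.

Let $\Xi$ be the counting measure of the sample eigenvalues minus $pf_q(x)dx$. Let $\mathcal B$ be the event that all $\lambda_i\in\Omega_1$, and put
$$N:=\oint_{\partial\Omega_3}\Big|\int\frac{d\Xi(x)}{z-x}\Big|\,|dz|.$$
For $\phi$ and $K$ analytic on $\Omega_4$ and $\Omega_4^2$, Cauchy's formula gives, on $\mathcal B$,
$$\Big|\int\phi\,d\Xi\Big|\le N\sup|\phi|,\qquad\Big|\iint K\,d\Xi\,d\Xi\Big|\le N^2\sup|K|. \tag{A.3}$$

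The next lemma uses the loop equation method of Johansson (1998) and Borot and Guionnet (2013). We give the proof because we need uniformity in $L$ and $q$.

**Lemma A.2.** *$\mathbb P_q(\mathcal B^c)\le e^{-n/C}$ and $\mathbb E_q[\mathbb 1_{\mathcal B}N^2]\le C$, where $C$ depends only on $c_0$.*

**Proof.** When $\|\Sigma-I\|\le\varepsilon$, each $\lambda_i$ is within a factor $1\pm\varepsilon$ of the corresponding eigenvalue of the white Wishart matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$. The first claim follows from Proposition 4.1(b) and Gaussian concentration of extreme singular values.

In the variables $\sqrt{\lambda_i}$, the negative log-density has Hessian at least $(n\kappa-\sum_l\nu_l/8)I\ge(n/2)I$ on a convex domain. The Brascamp–Lieb inequality gives
$$\operatorname{Var}\sum_i\phi(\lambda_i)\le8\sup_x x|\phi'(x)|^2.$$
For smooth $\phi$ with compact support in $(0,\infty)$, integration by parts in (4.2) gives
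$$\mathbb E_q\Big[\sum_{i<j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\big(\phi'+U_q'\phi-pV_q'\phi\big)(\lambda_i)\Big]=0. \tag{A.4}$$

Let $\chi$ be a smooth cutoff equal to one on $\Omega_1\cap\mathbb R$ and supported in $\Omega_2\cap\mathbb R$. Put
$$G(z):=\sum_i\frac{\chi(\lambda_i)}{z-\lambda_i},\qquad\Delta:=\mathbb E_qG-pw_q,\qquad \Delta^*:=\max_{\partial\Omega_3}|\Delta|.$$
Outside $\Omega_3$ we have $\operatorname{Var}G\le C$, so it remains to bound $\Delta^*$.

Write $[g](z):=(2\pi\mathrm i)^{-1}\oint g(\zeta)(z-\zeta)^{-1}d\zeta$, where the contour surrounds $\Omega_2\cap\mathbb R$ but not $z$. This projection annihilates functions analytic on $\Omega_8$ and fixes those analytic off the segment that vanish at infinity. Also, $g-[g]$ is analytic on $\Omega_8$.

Take $\phi(x)=\chi(x)/(z-x)$ in (A.4). On $\mathcal B$ the double sum equals $G^2/2+O(p)$, so outside $\Omega_3$,
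$$\tfrac12(\mathbb E_qG)^2-p[V_q'\,\mathbb E_qG]=O(p).$$
Since $(V_q'-w_q)^2=\pi^2h_q^2\sigma^2$ is analytic on $\Omega_8$, we have $[V_q'w_q]=w_q^2/2$. Subtraction gives
$$g:=[\pi h_q\sigma\Delta]=\Delta^2/(2p)+O(1)\quad\text{outside }\Omega_3.$$

As $h_q$ has no zeros in $\Omega_8$, $[\sigma\Delta]=[g/(\pi h_q)]$. Moreover, $\sigma\Delta-[\sigma\Delta]$ is the constant $\mathbb E_q\sum_i\chi(\lambda_i)-p=o(1)$. For $z\in\partial\Omega_3$, move the contour in $[g/(\pi h_q)](z)$ out to $\partial\Omega_4$, collecting the residue at $z$. On $\partial\Omega_4$ the maximum principle gives $|\Delta|\le\Delta^*$. Thus
$$\Delta^*\le C_1\big(1+(\Delta^*)^2/p\big),\qquad C_1=C_1(c_0).$$

For small $\varepsilon$ and $\eta$, both $\mathbb E_qG/p$ and $w_q$ are close on $\partial\Omega_3$ to the transform of the standard Marčenko–Pastur law. So $\Delta^*/p\le1/(2C_1)$, and hence $\Delta^*\le2C_1$. ■

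Next we construct a perturbation that is flat at two points but changes the Hilbert transform at exactly one of them. Two points are needed because the minimum variance loss ignores scale.

**Lemma A.3.** *Let $J\ge2$ be even and $L:=2J+3m+9$. For each $x=(x_0,x_1)\in E_0\times E_1$ there is $v\in\mathbb R^L$, Borel in $x$, with $\sum_lv_l=0$ and $|v|\le C^L$, such that $\psi:=h_{q+v}-h_q$ has the following properties. (By (4.1), $\psi$ does not depend on $q$.)*

1. *$\psi$ has zeros of order at least $J$ at $x_0$ and $x_1$.*
2. *$R\psi$ integrates to zero over each of $[a,x_0]$, $[x_0,x_1]$ and $[x_1,b]$.*
3. *$\int t^jR\psi\,dt=0$ for $1\le j\le m$.*
4. *$\int R\psi/(t-x_1)\,dt=0$ and $\int R\psi/(t-x_0)\,dt=1$.*

**Proof.** Consider
$$\psi_P(t):=\frac{(t-x_0)^J(t-x_1)^JP(t)}{\prod_l(t+s_l)},\qquad\deg P\le3m+8.$$
Add any linear combination of the homogeneous constraints in 2–4 to the functional $P\mapsto\int R\psi_P/(t-x_0)$. The result has the form $P\mapsto\int R\psi_Pg$. On each of the three intervals, $(t-x_0)(t-x_1)g(t)$ is a polynomial $A$ of degree at most $m+2$ with $A(x_0)=x_0-x_1$. In particular, $\|A\|\ge C^{-L}$, and $g$ changes sign at most $3m+8$ times.

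Let $P$ be monic with simple zeros at those sign changes. Then $\psi_Pg$ has constant sign. By Jensen's inequality and (A.1),
$$\Big|\int R\psi_Pg\Big|\ge C^{-L}\int_{E_2}|AP|\ge C^{-L}\|P\|.$$
So our functional is at distance at least $C^{-L}$ from the span of the constraints. By duality, 2–4 have a solution with $\|P\|\le C^L$. The solution of least Euclidean norm is Borel in $x$.

The numerator of $\psi_P$ has degree less than $L$, so $\psi_P=\sum_le_l/(t+s_l)$. Since
$$\prod_{j\ne l}|s_j-s_l|=(s/L)^{L-1}(l-1)!\,(L-l)!\ge C^{-L},$$
we have $|e_l|\le C^L$. Put $v_l:=-2\pi cM_le_l/\eta$. Then $\int R\psi=0$ says that $\sum_lv_l=0$. ■

From now on assume $k\ge p^{3/4}$. Increasing $k$ to this level enlarges the class of estimators and multiplies $D$ by at most five. Set
$$J:=2\Big\lceil\frac{4\log p}{\log(p/k)}\Big\rceil,\qquad r:=C_2\frac kp,\qquad\theta:=C_3^{-L}.$$
Then $L\le CD$.

Choose $C_2$ so that the following holds whenever $\|\Sigma-I\|\le\varepsilon$ and (3.4) holds: if $\lambda_i$ is within $p^{-1/4}$ of a point of $E_0\cup E_1$, then every $\lambda_j$ with $|j-i|\le k$ is within $r$ of that point. For small enough $k/p$ we have $4r/\rho\le(k/p)^{1/2}$, and hence $(4r/\rho)^J\le p^{-4}$.

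Let $O_x$ consist of $\widehat\mu_1,\dots,\widehat\mu_m$ and all pairs $(j,\lambda_j)$ with $\lambda_j$ within $r$ of $x_0$ or $x_1$.

**Lemma A.4.** *Let $s$ and $C_3$ be large enough, and let $k/p$ and $m/\log p$ be small enough. If $q$ and $q':=q+\theta v$ both lie in $\mathcal Q$, then the laws of $O_x$ under $\mathbb P_q$ and $\mathbb P_{q'}$ are within $1/2$ in total variation.*

**Proof.** Let $\lambda$ and $\lambda'$ be the eigenvalue vectors under the two laws. Maps of the line act on them coordinatewise.

*Step 1: a transport map that fixes the windows.* Let $\Phi(y):=\int_a^yR\psi$. The primitive $\int_a^z\sigma\psi$ is single-valued on $\Omega_8\setminus[a,b]$, because $\Phi(b)=0$. Its ratio to $\sigma$ has boundary value $\Phi/R$ from both sides and tends to zero at $a$ and $b$. Thus $\Phi/R$ extends analytically to $\Omega_8$.

For $t\in[0,1]$, the vector field
$$-\frac{\theta\,\Phi/R}{h_q+t\theta\psi}$$
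is analytic on $\Omega_7$ and bounded there by $\epsilon:=C^L\theta$. By the choice of $C_3$, $\epsilon$ is at most the $L$th power of any prescribed positive constant. The field vanishes at $a$ and $b$, and to order $J+1$ at $x_0$ and $x_1$.

Let $T$ be its flow from time zero to time one. Both $T$ and the reverse flow $T^{-1}$ are analytic on $\Omega_6$ and within $\epsilon$ of the identity. The c.d.f. of $f_q+t\theta R\psi$ is constant along the flow, so $T$ maps $f_q$ to $f_{q'}$.

The function $T(z)-z$ also vanishes to order $J+1$ at each $x_j$. The Schwarz lemma gives $|T(z)-z|\le(4r/\rho)p^{-4}$ for $|z-x_j|\le4r$. Cut off $T-\mathrm{id}$ smoothly between distances $r$ and $2r$ from each $x_j$. This gives an increasing map $\tilde T$ that is the identity on both windows and satisfies $\|\tilde T-T\|_{C^1}\le Cp^{-4}$ on $\Omega_3\cap\mathbb R$. Extend it to a diffeomorphism of $(0,\infty)$.

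*Step 2: comparison of $\tilde T\lambda$ with $\lambda'$.* Put
$$K(y,z):=\log\frac{T(y)-T(z)}{y-z},\qquad\phi:=\tfrac12\log T'+U_{q'}\circ T-U_q .$$
On $\Omega_5$ we have $|K|\le C\epsilon$ and $|\phi|\le C(\epsilon+1/s)$, with $C=C(c_0)$. On configurations in $\Omega_2$, the log-density ratio of $\tilde T^{-1}\lambda'$ to $\lambda$ is, by (4.2),
$$\text{const}+\tfrac12\sum_{i,j}K(\lambda_i,\lambda_j)-p\sum_i\big(V_{q'}(T\lambda_i)-V_q(\lambda_i)\big)+\sum_i\phi(\lambda_i)+O(p^{-2}).$$

Proposition 4.1(a) shows that $\int\log|y-z|f_q(z)dz-V_q(y)$ is constant on $[a,b]$, and likewise for $q'$. Hence
$$\int K(y,z)f_q(z)dz-V_{q'}(Ty)+V_q(y)$$
is constant on $[a,b]$, and on $\Omega_5$ by analyticity. The log-density ratio therefore equals $\text{const}+Z+O(p^{-2})$, where
$$Z:=\tfrac12\iint K\,d\Xi\,d\Xi+\int\phi\,d\Xi .$$

By (A.3) and Lemma A.2, if $s$ and $C_3$ are large, then with probability at least $0.99$ the configuration $\lambda$ lies in $\Omega_2$ and has $|Z|\le0.01$. The same holds for $\tilde T^{-1}\lambda'$. Indeed, replacing $\tilde T^{-1}$ by $T^{-1}$ changes $Z$ by $O(p^{-2})$, and (A.3) then applies under $\mathbb P_{q'}$ to $K(T^{-1}\cdot,T^{-1}\cdot)$ and $\phi\circ T^{-1}$.

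Conditioned on this set of configurations, the two laws have density ratio within $e^{\pm0.03}$. Hence $\mathrm{TV}(\tilde T\lambda,\lambda')\le1/10$. If $m=0$ we are done, since $\tilde T$ leaves $O_x$ unchanged.

*Step 3: the moments.* Fix a smooth nonzero $\chi_2\ge0$ supported in $E_2$. For $t\in\mathbb R^m$ put
$$\phi_t(y):=\chi_2(y)\sum_{l=1}^mt_ly^{l-1},\qquad G_t:=\mathrm{id}+\phi_t/p .$$
For small $t$, the map $G_t$ is increasing and fixes both windows. Let $\ell$ be the logarithm of (4.2). The Kullback–Leibler divergence of $G_t\lambda$ from $\lambda$ is
$$\mathbb E_q\Big[\ell(\lambda)-\ell(G_t\lambda)-\sum_i\log G_t'(\lambda_i)\Big].$$
The term linear in $\phi_t$ vanishes by (A.4), and the Taylor remainder is at most $C\|\phi_t\|_{C^1}^2$. By Pinsker's inequality there is $t_0=C^{-m}$ such that $\mathrm{TV}(G_t\lambda,\lambda)\le1/10$ for $|t|\le t_0$. The same holds for $\lambda'$.

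Let $t$ be uniform on this ball, independently of the data, and put $\Psi_\lambda(t):=(\sum_iG_t(\lambda_i)^j)_{j\le m}$. The derivative $\Gamma$ of $\Psi_\lambda$ at zero has entries
$$\Gamma_{jl}=\frac jp\sum_i\chi_2(\lambda_i)\lambda_i^{j+l-2}.$$
By (3.4), apart from the factors $j$, this is within $C^mn^{-1/2}$ of the Gram matrix of the monomials under $\chi_2f_\Sigma$. By (A.1), $\|\Gamma^{-1}\|\le C^m$ with probability $1-O(1/n)$.

The densities $f_q$ and $f_{q'}$ have the same first $m$ moments. On $\mathcal B$, therefore,
$$\Psi_{\tilde T\lambda}(0)_j-\Psi_\lambda(0)_j=\int\big(T(y)^j-y^j\big)d\Xi(y)+O(C^mp^{-3}),$$
and the integral is $O(C^m\epsilon N)$. The derivatives of $\Psi_\lambda$ and $\Psi_{\tilde T\lambda}$ are within $C^m(\epsilon+1/p)$ of $\Gamma$ throughout the ball. So both
$$\Gamma^{-1}\big(\Psi_\lambda-\Psi_\lambda(0)\big)\quad\text{and}\quad\Gamma^{-1}\big(\Psi_{\tilde T\lambda}-\Psi_\lambda(0)\big)$$
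are within $\epsilon':=C^m(\epsilon(1+N)+1/p)$ of the identity in $C^1$.

When $\epsilon'<1$, such a map is injective, has Jacobian at least $(1-\epsilon')^m$, and takes values in the ball of radius $t_0+\epsilon'$. The law of its value at $t$ is thus within $2m\epsilon'/t_0$ of the uniform law on that ball. By Lemma A.2, for large $C_3$ and small $m/\log p$,
$$\mathrm{TV}\big(O_x(G_t\lambda),O_x(G_t\tilde T\lambda)\big)\le1/10.$$

Finally, apply $O_x$ to the chain $\lambda,\ G_t\lambda,\ G_t\tilde T\lambda,\ G_t\lambda',\ \lambda'$. Each of its four links costs at most $1/10$. ■

### A.5 Proof of Theorem 4.2

Fix a $(k,m)$-local estimator, and let $\langle\cdot\rangle$ denote clipping to $[-1,1]$. For $x\in E_0\times E_1$ and $j\in\{0,1\}$, let $I_j:=\{i:|\lambda_i-x_j|\le p^{-1/4}\}$. Put
$$\widehat z(x):=\frac1{|I_0||I_1|}\sum_{i\in I_0,\,j\in I_1}\Big\langle\log\frac{\delta_i}{\delta_j}\Big\rangle,\qquad z_q(x):=\log\frac{d_q(x_0)}{d_q(x_1)} .$$
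Set $\widehat z(x):=0$ if either index set is empty or if an eigenvalue needed for these $\delta_i$ is missing from $O_x$. Then $\widehat z(x)$ is a function of $O_x$.

*The statistic $\widehat z$ is inaccurate.* Passing from $q$ to $q'=q+\theta v$ leaves the density unchanged at $x_0$ and $x_1$, and leaves the Hilbert transform unchanged at $x_1$. It changes the Hilbert transform at $x_0$ by $\theta/\pi$. By (3.1) and (A.2), $|z_q(x)-z_{q'}(x)|\ge\theta/C$. Lemma A.4 then gives
$$\mathbb E_q(\widehat z-z_q)^2+\mathbb E_{q'}(\widehat z-z_{q'})^2\ge\tfrac14(z_q-z_{q'})^2\ge\theta^2/C .$$

Let $dq$ be the uniform law on $\mathcal Q$. The set of $q$ with $q+\theta v\in\mathcal Q$ has probability at least $(1-L\theta|v|)^{L-1}\ge1/2$. Since $v$ does not depend on $q$, translation invariance gives
$$\int_{\mathcal Q}\mathbb E_q\int_{E_0\times E_1}(\widehat z-z_q)^2\,dx\,dq\ge\theta^2/C. \tag{A.5}$$

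*Small regret would make it accurate.* Let $\mathcal G$ be the event that $\|\Sigma-I\|\le\varepsilon$, (3.4) and $\mathcal B$ hold, and $N\le n^{1/2}$. Then $\mathbb P_q(\mathcal G^c)\le C/n$.

On $\mathcal G$, the sample moments satisfy the hypothesis of Lemma A.1 for both $f_\Sigma$ and $f_q$. Apply the lemma to both, with $l$ a small multiple of $\log p$. The same polynomial then approximates $d_\Sigma$ and $d_q$, so
$$\int_{E_0\cup E_1}(d_\Sigma-d_q)^2\le p^{-1/C}.$$
On $\mathcal G$ we also have $|d_i^*-d_\Sigma(x_j)|\le Cn^{-1/7}$ for $i\in I_j$ and $|I_j|\ge p^{3/4}/C$, and the default value of $\widehat z$ is not used. A given pair of indices belongs to $I_0\times I_1$ only for $x$ in a set of area at most $4p^{-1/2}$. Jensen's inequality therefore gives
$$\int(\widehat z-z_q)^2dx\le\frac C{p^2}\sum_{i,j}\Big(\Big\langle\log\frac{\delta_i}{\delta_j}\Big\rangle-\log\frac{d_i^*}{d_j^*}\Big)^2+Cp^{-1/C}.$$

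For $\varepsilon\le1/3$, all $d_i^*$, $y_i^*$ and $d_i^*/d_j^*$ lie in $[1/2,2]$. Also, $\min\{2,|\log(u/u^*)|\}\le C|u-u^*|$ whenever $u>0$ and $u^*\ge1/2$. Apply this with $(u,u^*)=(\delta_i,d_i^*)$ for the Frobenius loss, and with $(y_i,y_i^*)$ for the minimum variance loss, using $\delta_i/\delta_j=y_j/y_i$. By (2.1), the first term on the right is at most $C\mathcal E$ in both cases.

Since $\widehat z$ and $z_q$ are bounded, (A.5) now yields
$$\sup_{\|\Sigma-I\|\le\varepsilon}\mathbb E[\mathcal E]\ \ge\ \int_{\mathcal Q}\mathbb E_q[\mathbb 1_{\mathcal G}\,\mathcal E]\,dq\ \ge\ C^{-1}C_3^{-2L}-Cp^{-1/C}.$$
The ratio $L/\log p$ is as small as desired when $k/p$ and $m/\log p$ are small enough. The last term is then at most half of the preceding one. Since $L\le CD$ and $D\ge1$, the right-hand side is at least $e^{-CD}$. ■
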